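# Unconstrained Neural Networks: All Local Optima are (Almost) Global

Claude

*Autonomous unpublished manuscript*

## Abstract

The population loss of a two-layer relu network with Gaussian inputs and unit output weights is known to have bad local optima. We determine how bad they can be, for an arbitrary teacher network in any dimension. Once the number $k$ of neurons exceeds a constant depending only on $\epsilon$, the loss at every local minimum is at most $1+\epsilon$ times the global minimum, plus $O_\epsilon(\tau)$. Here $\tau$ is the largest directional fourth moment of the teacher's normalized weights. It is $O(1/k^*+1/d^2)$ for a random teacher with $k^*$ neurons and $d$ inputs. For $1\ll k\ll1/\tau$, all local minima have asymptotically the same loss, which we give in closed form. An explicit construction shows that the term $O(\tau)$ cannot be removed by any amount of over-parameterization.

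These results carry out a program proposed by Feizi, Javadi, Zhang and Tse, who suggested bounding unconstrained local optima by the loss of Porcupine Neural Networks (PNNs). In their random setting, with slightly more than $2k^*$ neurons, the worst unconstrained local minimum is better than the best PNN on any $e^{o(d)}$ lines fixed in advance.

## 1 Introduction

A common explanation for the success of local search in training neural networks is that the local minima of a large network lie in a narrow band just above the global minimum. This picture was derived for a spin-glass model with independent activations [1]. For actual relu networks, even with two layers and Gaussian inputs, bad local minima exist [2] and can survive arbitrary over-parameterization [3]. Their losses have been computed mainly for special teachers and for symmetric families of minima.

Feizi, Javadi, Zhang and Tse [4] approached this problem by confining each weight vector to a fixed line, and called the result a Porcupine Neural Network (PNN). Take a random teacher with $k^*$ neurons of norm $1/k^*$, and $r$ random lines, with $k^*$ and $r$ proportional to the dimension. For this case they derived the asymptotic loss bound

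$$\frac14\Big(1-\frac2\pi\Big)\Big(\frac1r+\frac1{k^*}\Big).\tag{1.1}$$

They closed by proposing that such bounds might control every local optimum of the unconstrained problem, since each is also a local optimum of the PNN on its own lines. The obstacle is that those lines are not random. They depend on the teacher and on one another in an unknown way.

In this paper, we bound all local minima of the unconstrained problem directly, with no regularizer or change of architecture. Our main result (Corollary 1) is that for $k\ge k_0(\epsilon)$, every teacher and every local minimum $W$,

$$L(W)\le(1+\epsilon)\min L+C_\epsilon\,\tau .\tag{1.2}$$

The constants do not depend on the dimension, the widths or the teacher. The parameter $\tau$, defined in (2.2), is small when no single direction dominates the teacher.

Two theorems lead to (1.2). Theorem 1 shows that every local minimum satisfies a bound of the form (1.1), with $r=k$ and with the teacher's term halved. Theorem 2 gives the exact asymptotic loss of every local minimum when $1\ll k\ll1/\tau$.

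Next, we show that the width of the band in (1.2) has the right order. Theorem 3 gives a teacher with $8d$ neurons that has, at every large width, a local minimum with loss of order $\tau$. At this minimum every neuron is almost orthogonal to every teacher neuron.

Finally, in Section 5, we compare the price of non-convexity with the price of the PNN constraint. For some natural teachers, every unconstrained local minimum explains almost all of the output variance, while every PNN of subexponential size explains almost none of it.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^t$ for the transpose. For matrices, $\langle A,B\rangle=\mathrm{Tr}(A^tB)$. Eigenvalues of positive semidefinite matrices are listed in decreasing order and padded with zeros. The letter $C$ denotes an absolute constant that may change from line to line.

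## 2 Unconstrained and Porcupine Neural Networks

We use the model of [4]. Let $x\sim\mathcal N(0,I_d)$ and $y=\sum_{j=1}^{k^*}\mathrm{relu}\langle w_j^*,x\rangle$. For $W=(w_1,\dots,w_k)\in\mathbb R^{d\times k}$, the population loss is

$$L(W)=\mathbb E\Big[\Big(\sum_{i=1}^k\mathrm{relu}\langle w_i,x\rangle-y\Big)^2\Big].\tag{2.1}$$

The unconstrained problem minimizes $L$ over $\mathbb R^{d\times k}$. Local minima always refer to this problem, and need not be strict. A PNN on a set of $r$ lines is a network, of any width, whose weight vectors all lie on those lines.

By homogeneity we normalize $\sum_j\|w_j^*\|=1$. Then $\frac1{2\pi}\le L(0)\le\frac12$, so all losses below are relative errors up to a bounded factor. Let $\nu$ be the probability measure on the unit sphere with mass $\|w_j^*\|$ at $w_j^*/\|w_j^*\|$. Define

$$\Sigma=\int aa^t\,d\nu(a),\qquad \sigma=\|\Sigma\|,\qquad \tau=\max_{\|u\|=1}\int\langle u,a\rangle^4\,d\nu(a).\tag{2.2}$$

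The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ sum to one, so $1/\sigma$ is the effective rank of the teacher. We always have $\sigma^2\le\tau\le\sigma$.

**Example 1.** For $k^*$ orthogonal neurons of equal norm, $\sigma=\tau=1/k^*$.

A *Gaussian teacher of dimension $d_0$* has i.i.d. standard Gaussian weights in a uniformly random $d_0$-dimensional subspace, rescaled by a common factor. As $d_0\to\infty$, with high probability it satisfies $\sigma=O(1/k^*+1/d_0)$ and $\tau=O(1/k^*+1/d_0^2)$ (Section 7.6).

## 3 Related Work

Reference [2] certifies bad local minima of (2.1) for orthonormal teachers. References [5, 6, 7] compute the loss and stability of symmetric families of such minima, and [8] gives conditions under which splitting a neuron turns a minimum into a saddle.

Results about all local minima have required more structure. Reference [9] treats two neurons. Reference [3] treats planar teachers with a linear skip connection, and also shows that local minima lie in the span of the teacher. Reference [10] treats the region where the loss is already very small. For residual architectures, [11] compares local minima with linear predictors. To our knowledge, no earlier result compares all local minima of (2.1) with the global minimum for general teachers and widths.

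Quadratic activations have benign landscapes [12, 13], and their optimal loss is governed by a truncated spectrum [14]. Theorem 2 is a relu counterpart of these facts. References [15, 16] analyze particular trajectories of wide networks, and [17] studies spurious valleys. Lower bounds for fixed features with signed coefficients appear in [18, 19]. Our Theorem 4 instead exploits the nonnegativity of a PNN's coefficients.

Our proofs borrow several ideas:

- the arc-cosine kernel [20] and the expansion of the loss in moment tensors [21, 16];
- the Hessian formulas and single-neuron perturbations of [2, 8];
- averaging a second-order condition to bound all local optima, as in [22];
- perturbing along directions of rank deficiency, as in [23];
- the optimality condition for measures used in [15];
- the Dirac combs of [24].

## 4 Population Risk Landscapes of Unconstrained Neural Networks

### 4.1 A Bound on the Loss at Every Local Optimum

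Our first theorem makes no assumption on $d$, $k$ or the teacher.

**Theorem 1.** *Every local minimum $W$ satisfies $L(W)\le \frac1k+1.3\,\sigma$ and*

$$L(W)\le\frac14\Big(1-\frac2\pi\Big)\Big(\frac1k+\frac\tau2\Big)+C\Big(\frac1k+\sigma\Big)\sqrt{\frac1k+\tau}.\tag{4.1}$$

*In particular, $L(W)\le C(1/k+\tau)$.*

**Proof.** See Section 7.2. ∎

The main landscape theorems of [4] assume that at least $d$ lines carry neurons of both orientations. Theorem 1 needs no such condition.

### 4.2 The Exact Loss at Local Optima

Define

$$\Delta_k=\sum_{j>k}\lambda_j^2+\frac1k\Big(\sum_{j>k}\lambda_j\Big)^2,\qquad \Phi_k=\frac1{4\pi}\Big(\frac{\pi-3}{k}+\Delta_k\Big).\tag{4.2}$$

**Theorem 2.** *For every $\epsilon>0$ there is a $c>0$ with the following property. For every dimension, every teacher and every width with $1/c\le k\le c/\tau$, every local minimum $W$ satisfies*

$$(1-\epsilon)\,\Phi_k\le L(W)\le(1+\epsilon)\,\Phi_k .$$

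**Proof.** See Section 7.3. ∎

The proof explains both terms of $\Phi_k$. Stability under rotations of pairs of neurons forces almost all neurons to have nearly equal norms and small mutual overlaps. This gives the term $(\pi-3)/k$. Stability under collective perturbations forces the second-moment matrix of the network to be a nearly optimal rank-$k$, trace-one approximation of $\Sigma$. This gives $\Delta_k$.

**Example 2.** If $\Sigma$ is a multiple of a projection of rank $d_0$, then

$$\Phi_k=\frac1{4\pi}\Big(\frac{\pi-3}k+\max\Big\{\frac1k-\frac1{d_0},\,0\Big\}\Big).$$

For Gaussian teachers, Theorem 2 covers all widths $1\ll k\ll\min(k^*,d_0^2)$. This includes widths far above the dimension.

Combining the two theorems gives our main result.

**Corollary 1.** *For every $\epsilon>0$ there are constants $k_0$ and $C_\epsilon$ such that, for every dimension, every teacher and every $k\ge k_0$, every local minimum $W$ satisfies*

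$$L(W)\le(1+\epsilon)\min_{W'\in\mathbb R^{d\times k}}L(W')+C_\epsilon\,\tau .$$

**Proof.** The global minimum is attained, because $L$ is coercive by (7.2). Assume $\epsilon\le1$, let $c$ be the constant of Theorem 2 for $\epsilon/3$, and set $k_0=1/c$. If $k\tau\le c$, apply Theorem 2 to $W$ and to a global minimizer. Otherwise $1/k<\tau/c$, and Theorem 1 gives $L(W)\le C(1+1/c)\tau$. ∎

The proofs use only first- and second-order conditions. The same bounds therefore hold at every second-order stationary point whose neurons are nonzero.

### 4.3 Bad Local Optima

The term $\tau$ in Corollary 1 does not disappear as $k$ grows.

**Theorem 3.** *Let $d=2^{12j}$ with $j$ large. There is a teacher with $k^*=8d$ neurons, $\sigma=1/d$ and $\tau=(1+o(1))/(4d)$ such that, for every $k\ge2d^{7/4}$, the global minimum is zero and some local minimum $W$ has*

$$L(W)=(1+o(1))\,\frac14\Big(1-\frac3\pi\Big)\tau .$$

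*The $o(1)$ terms are as $d\to\infty$ and do not depend on $k$. The cosine between any neuron of $W$ and any teacher neuron is at most $d^{-1/4}$ in absolute value.*

**Proof.** See Section 7.4. ∎

Thus the coefficient of $\tau$ in (4.1) is optimal up to the factor $\frac{\pi-2}{2(\pi-3)}\approx4.03$. Every line used by this local minimum carries both orientations. So the sign condition of [4] does not rule out bad local minima once the lines are free to move.

## 5 PNN Approximations Compared with Local Optima

We first give a lower bound for PNNs whose lines are chosen without knowledge of the teacher's orientation.

**Theorem 4.** *Let $d\ge2$, fix any $r$ lines and any teacher, and apply a uniformly random rotation to the teacher. With probability at least $1-1/d$, every PNN $W$ on these lines satisfies*

$$L(W)\ge\frac1{4\pi}\Big(\|\Sigma-I/d\|_F^2+(\pi-3)\sum_j\|w_j^*\|^2\Big)-C\sigma\sqrt{\frac{\log(rd)}d}.$$

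**Proof.** See Section 7.5. ∎

**Corollary 2.** *Consider a Gaussian teacher of dimension $d_0$, and let $d_0,k,k^*\to\infty$. Let $L_{\rm loc}$ be the supremum of the loss over unconstrained local minima of width $k$. Let $L_{\rm PNN}$ be the smallest loss of a PNN on a set of $e^{o(d)}$ lines independent of the teacher. The following hold with high probability.*

*(a) If $d_0=d$ and $k^*=O(d)$, then*

$$L_{\rm loc}\le\frac{1+o(1)}4\Big(1-\frac2\pi\Big)\Big(\frac1k+\frac1{2k^*}\Big),\qquad L_{\rm PNN}\ge\frac{1-o(1)}4\Big(1-\frac2\pi\Big)\frac1{k^*}.$$

*(b) If $d_0=o(\min\{d,k,k^*\})$, then $L_{\rm loc}=o(\mathrm{Var}\,y)$ and $L_{\rm PNN}\ge(1-o(1))\,\mathrm{Var}\,y$.*

**Proof.** See Section 7.6. ∎

Part (a) contains the regime of (1.1). Every local minimum meets that bound with $r=k$, as [4] hoped. For $k\ge(2+\epsilon)k^*$, every local minimum beats every PNN on $e^{o(d)}$ lines.

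Part (a) also shows that polynomially many lines cannot lower the constant $1-2/\pi$ in front of $1/k^*$. This is in contrast with the decay of the Schur complement observed in [4]. That complement is a minimum over coefficients of both signs, whereas a PNN's coefficients are norms and hence nonnegative.

## 6 Conclusion and Future Work

We showed that, for large $k$, the local minima of (2.1) lie within a factor $1+\epsilon$ and an additive term $O_\epsilon(\tau)$ of the global minimum. The additive term has the right order in the worst case. The bound is informative only when $\tau$ is small, so it says little about teachers dominated by a few directions.

The best coefficient of $\tau$ remains open, as does the existence of minima like those of Theorem 3 for random teachers. Our arguments use positive output weights, Gaussian inputs and the population loss. Removing any of these assumptions is a natural next step.

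## 7 Proofs

### 7.1 Preliminary Lemmas

We assume $d\ge2$; the case $d=1$ is dealt with after Lemma 1. For unit vectors $u,a$ with $t=\langle u,a\rangle$, we have $2\pi\,\mathbb E[\mathrm{relu}\langle u,x\rangle\,\mathrm{relu}\langle a,x\rangle]=K(t)$ [20], where

$$K(t)=S(t)+t(\pi-\arccos t)=1+\frac\pi2t+\frac12t^2+\varphi(t),\qquad S(t)=\sqrt{1-t^2}.$$

Here $\varphi'(t)=\arcsin t-t$ and $\varphi''=1/S-1$. Put $\chi(t)=\frac12t\varphi'(t)-\varphi(t)$. Both $\varphi$ and $\chi$ are even power series with nonnegative coefficients and leading term $t^4/24$. We have

$$\kappa:=\varphi(1)=\frac{\pi-3}2,\qquad\chi(1)=1-\frac\pi4,\qquad\varphi'(1)=\frac\pi2-1=2\kappa+2\chi(1).\tag{7.1}$$

We use the following bounds without comment:

$$\frac{t^4}{24}\le\varphi\le\kappa t^4,\qquad \frac{t^4}{24}\le\chi\le\chi(1)t^4,\qquad|\varphi'|\le|t|^3,\qquad\varphi''S^2\le t^2 .$$

For a function $f$ and signed measures $\mu,\mu'$ on the sphere, write $f_\mu(u)=\int f(\langle u,a\rangle)\,d\mu(a)$ and $\langle\mu,\mu'\rangle_f=\int f_\mu\,d\mu'$. If $f$ has nonnegative Taylor coefficients, this form is positive semidefinite by the Schur product theorem. We denote its seminorm by $\|\cdot\|_f$.

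Write $w_i=q_iu_i$ with $q_i\ge0$ and $\|u_i\|=1$, and let $t_{ij}=\langle u_i,u_j\rangle$. Define

$$\mu=\sum_iq_i\delta_{u_i},\quad\rho=\mu-\nu,\quad M=\sum_iq_i,\quad m=\sum_iq_iu_i,\quad\Sigma_\mu=\sum_iq_iu_iu_i^t,$$

$$m^*=\int a\,d\nu,\qquad z=\frac\pi2(m-m^*),\qquad P=\Sigma_\mu-\Sigma+2(M-1)I .$$

Note that $\|m^*\|^2\le\sigma$, $\|\Sigma\|_F^2\le\sigma$ and $\|\nu\|_\varphi^2\le\kappa\tau$. The expansion of $K$ gives

$$F:=2\pi L(W)=\|\rho\|_K^2=(M-1)^2+\frac2\pi\|z\|^2+\frac12\|\Sigma_\mu-\Sigma\|_F^2+\|\rho\|_\varphi^2,\tag{7.2}$$

$$g(u):=K_\rho(u)=\langle z,u\rangle+\frac12u^tPu+\varphi_\rho(u).\tag{7.3}$$

Extend $g$ to $\mathbb R^d$ by homogeneity of degree one. For a unit vector $u$, with $t=\langle u,a\rangle$ and $\Pi=I-uu^t$,

$$\nabla g(u)=\int\Big[\Big(\frac\pi2+\arcsin t\Big)a+S(t)u\Big]d\rho,\qquad\nabla^2g(u)=\int\Big[S(t)\Pi+\frac{\Pi aa^t\Pi}{S(t)}\Big]d\rho.\tag{7.4}$$

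Since $\|\Pi a\|=S(t)$, the second integrand extends continuously by zero to $t=\pm1$. Thus $g$ is $C^2$ away from the origin.

Let $\eta(u)=2\chi_\rho(u)-\langle z,u\rangle$. The identity $S+K=2+\frac\pi2t-2\chi$ shows that $S_\rho(u)=2(M-1)-\eta(u)$ whenever $g(u)=0$. At such points,

$$\nabla g(u)=Pu+z+\int\varphi'(t)a\,d\rho-\eta(u)u,\tag{7.5}$$

$$\nabla^2g(u)=\Pi\big(P-\eta(u)I\big)\Pi+\int\varphi''(t)\,\Pi aa^t\Pi\,d\rho.\tag{7.6}$$

Write $\eta_i=\eta(u_i)$ and $H_i=\nabla^2g(u_i)$. Let $n_{ij}=(u_j-t_{ij}u_i)/S(t_{ij})$, with $n_{ij}=0$ if $t_{ij}=\pm1$. For $\xi=(\xi_1,\dots,\xi_k)\in\mathbb R^{d\times k}$, put

$$\mathcal E(\xi)=\frac\pi2\,\mathbb E\Big(\sum_i\mathrm{sign}\langle u_i,x\rangle\,\langle\xi_i,x\rangle\Big)^2=\sum_{i,j}\xi_i^t\Gamma_{ij}\xi_j,\qquad\Gamma_{ij}=\arcsin(t_{ij})I+u_in_{ij}^t+u_jn_{ji}^t .$$

The second equality is the truncated Gaussian covariance formula, also used in [4]. Since $1-S\le t^2$,

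$$\Gamma_{ij}=t_{ij}I+u_iu_j^t+u_ju_i^t-t_{ij}(u_iu_i^t+u_ju_j^t)+\Theta_{ij},\qquad\|\Theta_{ij}\|\le3t_{ij}^2,\quad\Theta_{ii}=\varphi'(1)I.\tag{7.7}$$

**Lemma 1.** *At a local minimum, $\int g\,d\mu=0$ and*

$$F=-\int g\,d\nu=\|\nu\|_K^2-\|\mu\|_K^2.\tag{7.8}$$

*If moreover $F>0$, then $q_i>0$ and $g(u_i)=0$ for all $i$, and*

$$Pu_i+z+\int\varphi'(\langle u_i,a\rangle)\,a\,d\rho(a)=\eta_iu_i,\tag{7.9}$$

$$\sum_i\frac{\xi_i^tH_i\xi_i}{q_i}+\frac\pi2\Big\|\sum_i\xi_i\Big\|^2+\mathcal E(\xi)\ge0\quad\text{for all }\xi.\tag{7.10}$$

*In particular, $H_i\succeq-\pi q_iI$.*

**Proof.** Stationarity under rescaling $W$ gives $\int g\,d\mu=0$, hence (7.8).

Suppose $w_i=0$. Replacing it by $su$, with $s>0$ and $\|u\|=1$, changes $F$ by $2sg(u)+\pi s^2$. So $g\ge0$ everywhere, and (7.8) forces $F=0$.

If all neurons are nonzero, $F$ is $C^2$ near $W$ and $\frac12\nabla_{w_i}F=\nabla g(u_i)$. The $(i,j)$ block of $\frac12\nabla^2F$ is $\mathbf 1\{i=j\}H_i/q_i+\frac\pi2I+\Gamma_{ij}$. See [2, Section 4.1.1] and [8, Lemma 1]; these computations treat one pair of neurons at a time and hold for any teacher. This gives (7.10). Euler's identity gives $g(u_i)=0$, and then (7.5) gives (7.9). ∎

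By (7.8), every local minimum has $L(W)\le L(0)\le1/2$. This settles Theorem 1 for $d=1$, where $\sigma=\tau=1$ and Theorem 2 is vacuous.

In Lemmas 2–4, $W$ is a local minimum with $F>0$. We set

$$\delta=\sigma+\frac1k,\qquad\omega=\tau+\frac1k,\qquad\text{so that}\quad\omega\le\delta\le2\sqrt\omega .$$

**Lemma 2.** *We have $F\le(\pi+5)\sigma+2\pi/k$ and $|M-1|\le C\delta$.*

**Proof.** Choose $i$ with $q_i\le M/k$. By (7.4) and $1-t^2\le S\le1$,

$$-\frac{\pi M}k\le\langle H_i,\Sigma\rangle\le(1+\sigma)M-(1-\sigma)^2 .$$

Hence $M\ge1-3\sigma-\pi/k$. Also $\|\mu\|_K^2\ge M^2$, and

$$\|\nu\|_K^2\le1+\frac\pi2\|m^*\|^2+\Big(\frac\pi2-1\Big)\|\Sigma\|_F^2\le1+(\pi-1)\sigma .$$

Thus $0\le F\le1+(\pi-1)\sigma-M^2$ by (7.8). Both claims follow from $M^2\ge2M-1$. ∎

Fix an absolute constant $\delta_0\le1$ such that $\delta\le\delta_0$ implies $1/2\le M\le2$.

**Lemma 3.** *If $\delta\le\delta_0$, the following hold for all $i$.*

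*(a) Each of $\|\Sigma_\mu\|$, $\|P\|$, $|\eta_i|$, $\|H_i\|$ and $\|m\|^2$ is at most $C\delta$. Moreover, $\|z\|\le C\delta^{3/2}$.*

*(b) $|\langle z,u_i\rangle|\le C\delta\sqrt{\chi_\mu(u_i)+F+\omega}$.*

*(c) For $N\in\{\Sigma,\Sigma_\mu\}$, we have $\langle H_i,N\rangle\le\langle P,N\rangle-\eta_i\mathrm{Tr}\,N+C\delta^2$.*

**Proof.** (a) Let $s=\|\Sigma_\mu\|$, $\alpha=s+\delta$ and $\bar\rho=\mu+\nu$. By (7.2) and Lemma 2, $\|m\|\le C\sqrt\delta$, $\alpha\le C\sqrt\delta$ and $\|P\|\le C\alpha$. Summing (7.9) with weights $q_i$ gives

$$(MI+\Sigma_\mu)z+Pm=b,\qquad b:=\iint\big[2\chi(t)u-\varphi'(t)a\big]\,d\mu(u)\,d\rho(a).\tag{7.11}$$

For a unit vector $e$, the Cauchy–Schwarz inequality gives

$$\iint|t|^3|\langle a,e\rangle|\,d\bar\rho\,d\bar\rho\le\Big(\iint t^4\,d\bar\rho\,d\bar\rho\Big)^{1/2}\Big(\iint t^2\langle a,e\rangle^2\,d\bar\rho\,d\bar\rho\Big)^{1/2}\le C\|\rho+2\nu\|_\varphi\,\alpha .$$

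Hence $\|b\|\le C\alpha\sqrt{F+\tau}$, and (7.11) yields $\|z\|\le C\alpha\sqrt\delta\le C\delta$. Now $g(u_i)=0$ and (7.3) give $u_i^t\Sigma_\mu u_i\le C\delta$. Therefore $\chi_{\bar\rho}(u_i)\le C\delta$ and $|\eta_i|\le C\delta$.

Let $e$ be a top unit eigenvector of $\Sigma_\mu$. Take the inner product of (7.9) with $q_i\langle u_i,e\rangle e$ and sum over $i$:

$$s\,e^tPe+\langle z,e\rangle\langle m,e\rangle+\iint\varphi'(t)\langle u,e\rangle\langle a,e\rangle\,d\mu(u)\,d\rho(a)\le C\delta s .$$

The $\mu\times\mu$ part of the integral is nonnegative, because its kernel is positive semidefinite. The $\mu\times\nu$ part has absolute value at most

$$\frac12\iint t^2\big(\langle u,e\rangle^2+\langle a,e\rangle^2\big)\,d\mu\,d\nu\le\sigma s .$$

Since $e^tPe\ge s-C\delta$, we get $s^2\le C\delta(s+\delta)$. So $\alpha\le C\delta$, which gives the bounds on $\Sigma_\mu$, $P$ and $z$. The bound on $H_i$ follows from (7.6).

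(b) By (7.11), $M\langle z,u_i\rangle=\langle b,u_i\rangle-u_i^t\Sigma_\mu z-m^tPu_i$. The first two terms are at most $C\delta\sqrt{F+\tau}+C\delta^2$ in absolute value. By (7.9),

$$m^tPu_i=-\langle z,m\rangle-\int\varphi'(\langle u_i,a\rangle)\langle a,m\rangle\,d\rho+\eta_i\langle u_i,m\rangle .$$

Put $Y=\chi_{\bar\rho}(u_i)\le C\delta$. These three terms are bounded by $C\delta^2$, $C\delta\sqrt Y$ and $C\sqrt\delta\,(Y+\|z\|)$ respectively, the second by Cauchy–Schwarz. Their total is at most $C\delta\sqrt Y+C\delta^2$. Finally, $Y\le\chi_\mu(u_i)+\tau$ and $\delta\le2\sqrt\omega$.

(c) Use (7.6). The matrix $\Pi N\Pi-N$ has nuclear norm at most $3\|N\|\le C\delta$, and $\|P-\eta_iI\|\le C\delta$. The integral term contributes at most $\|N\|\,u_i^t\Sigma_\mu u_i\le C\delta^2$. ∎

The middle term of (7.10) can be cancelled at little cost by translating all neurons together.

**Lemma 4.** *If $\delta\le\delta_0$, then for all $\xi$,*

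$$\sum_i\frac{\xi_i^tH_i\xi_i}{q_i}+\mathcal E(\xi)\ge-C\sqrt\delta\,\Big(\sum_i\|\xi_i\|\Big)^2.$$

**Proof.** Normalize $\sum_i\|\xi_i\|=1$. Let $v=M^{-1}\sum_i\xi_i$ and $\xi_i'=q_iv$, and apply (7.10) to $\xi-\xi'$. The middle term vanishes. The first sum differs from its value at $\xi$ by

$$-2\sum_i\xi_i^tH_iv+\sum_iq_iv^tH_iv=O(\delta).$$

By (7.7) and Lemma 3(a), $\|\sum_{i,j}q_iq_j\Gamma_{ij}\|\le C(\|m\|^2+\|\Sigma_\mu\|)\le C\delta$. So $\mathcal E(\xi')\le C\delta$. The form $\mathcal E$ is positive semidefinite and $\mathcal E(\xi)\le\pi/2$. Hence $\mathcal E(\xi-\xi')\le\mathcal E(\xi)+C\sqrt\delta$. ∎

From now on, let $X_i=\sum_{j\ne i}q_j\chi(t_{ij})\ge0$, so that $\chi_\mu(u_i)=\chi(1)q_i+X_i$.

### 7.2 Proof of Theorem 1

We may assume $F>0$. The first bound is Lemma 2. If $\delta>\delta_0$, then (4.1) follows from $L(W)\le1/2$ by enlarging $C$. So assume $\delta\le\delta_0$.

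By (7.8), (7.3) and Lemma 3(a),

$$F=-\langle z,m^*\rangle-\frac12\langle P,\Sigma\rangle-\langle\nu,\rho\rangle_\varphi\le-\frac12\langle P,\Sigma\rangle+\kappa\tau+C\delta^2 .$$

Choose $i$ with $q_i\le M/k$. Lemma 4, with only $\xi_i$ nonzero, gives $H_i\succeq-(\frac\pi2+C\sqrt\delta)q_iI$. Then Lemma 3(c) gives

$$-\frac12\langle P,\Sigma\rangle\le\frac\pi4q_i-\frac{\eta_i}2+\frac{C\sqrt\delta}k+C\delta^2 .$$

By Lemma 3(b),

$$-\frac{\eta_i}2=\chi_\nu(u_i)-\chi_\mu(u_i)+\frac12\langle z,u_i\rangle\le\chi(1)(\tau-q_i)-X_i+C\delta\sqrt{X_i}+C\delta\sqrt{F+\omega}.$$

We have $-X_i+C\delta\sqrt{X_i}\le C\delta^2$. Both $\delta^2$ and $\sqrt\delta/k$ are at most $2\delta\sqrt\omega$. Combining these bounds and using (7.1),

$$F\le\Big(\frac\pi2-1\Big)\Big(\frac1k+\frac\tau2\Big)+C\delta\sqrt{F+\omega}.$$

Since $\delta\le2\sqrt\omega$, this implies $F\le C\omega$. Substituting this on the right and dividing by $2\pi$ gives (4.1). ∎

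### 7.3 Proof of Theorem 2

Since $\Phi_k\ge(\pi-3)/(4\pi k)$, it suffices to prove the following. Along any sequence of dimensions, teachers and local minima with $k\to\infty$ and $k\tau\to0$,

$$F=\frac\kappa k+\frac12\Delta_k+o(1/k).\tag{7.12}$$

Along such a sequence $\delta=o(k^{-1/2})$, and $F=O(1/k)$ by Theorem 1. All estimates below are uniform in the index $i$ and in the unit vector $e$.

By the Hoffman–Wielandt and Cauchy–Schwarz inequalities,

$$\Delta_k=\min\{\|B-\Sigma\|_F^2:\ B\succeq0,\ \mathrm{Tr}\,B=1,\ \mathrm{rank}\,B\le k\}.\tag{7.13}$$

The minimizer keeps the top $k$ eigenvalues and shares the remaining trace equally among them. Also $\Delta_k\le2/k$.

**Step 0: the lower bound.** By (7.2), $|M-1|=O(k^{-1/2})$ and $\|\Sigma_\mu\|_F=o(1)$. Applying (7.13) to $\Sigma_\mu/M$ gives $\|\Sigma_\mu-\Sigma\|_F^2\ge\Delta_k-o(1/k)$.

Put $\Psi=\|\mu\|_\varphi^2$. Then

$$\|\rho\|_\varphi^2=\Psi+O(\tau),\qquad\Psi\ge\kappa\sum_iq_i^2\ge\frac{\kappa M^2}k .$$

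This proves the lower bound in (7.12). In particular $F>0$, so Lemmas 2–4 apply. We also obtain $\sum_iq_i^2+\sum_iq_iX_i\le C\Psi=O(1/k)$.

**Step 1: no neuron is heavy.** For a unit vector $e$, let $\beta_i=\langle e,u_i\rangle$. Considering $|t_{ij}|\le1/2$ and $|t_{ij}|>1/2$ separately gives

$$\varphi''(t_{ij})\,\langle e,u_j-t_{ij}u_i\rangle^2\le C\big(t_{ij}^2\beta_j^2+t_{ij}^4\big).$$

Thus (7.6) implies

$$e^tH_ie\le e^tPe-\eta_i+R_i,\qquad R_i:=2|\beta_i|\,|e^tPu_i|+C\delta\beta_i^2+C\sum_{j}q_jt_{ij}^2\beta_j^2+CX_i .\tag{7.14}$$

By Cauchy–Schwarz and Lemma 3(a),

$$\sum_iq_iR_i\le C\delta^2+C\sum_iq_iX_i.\tag{7.15}$$

Sum (7.14) with weights $q_i$, and use $H_i\succeq-\pi q_iI$ and $\sum_iq_i\eta_i\ge-C\tau-\langle z,m\rangle$. This gives $P\succeq-O(1/k)I$.

Now $g(u_i)=0$, (7.3) and Lemma 3(b) give

$$\chi_\mu(u_i)\le C\varphi_\mu(u_i)\le O(1/k)+C\delta\sqrt{\chi_\mu(u_i)} .$$

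Hence $\chi_\mu(u_i)=O(1/k)$, and then $\langle z,u_i\rangle=o(1/k)$ by Lemma 3(b). We conclude that

$$q_i+X_i=O(1/k),\qquad\eta_i=2\chi(1)q_i+2X_i+o(1/k).\tag{7.16}$$

**Step 2: rotating pairs of neurons.** For $i\ne j$ and $t=t_{ij}$, take $\xi_i=u_j-tu_i$, $\xi_j=-(u_i-tu_j)$, and all other components zero. The formula for $\Gamma_{ij}$ gives

$$\mathcal E(\xi)=S(t)^2\big(\pi-2S(t)+2t\arcsin t\big)\le\pi-2+Ct^2 .$$

Since $H_iu_i=0$, Lemma 4 yields

$$q_j\,u_j^tH_iu_j+q_i\,u_i^tH_ju_i\ge-q_iq_j\big(\pi-2+Ct_{ij}^2+C\sqrt\delta\big).$$

This also holds trivially for $i=j$. Summing over all $i,j$ gives $\sum_i\langle H_i,\Sigma_\mu\rangle\ge-\varphi'(1)-o(1)$.

On the other hand, $\int g\,d\mu=0$ and (7.3) give $\langle P,\Sigma_\mu\rangle=-2\Psi+o(1/k)$. By Lemma 3(c) and (7.16),

$$\sum_i\langle H_i,\Sigma_\mu\rangle\le-2k\Psi-2\chi(1)-2\sum_iX_i+o(1).$$

By (7.1), the two bounds combine to $k\Psi+\sum_iX_i\le\kappa+o(1)$. This matches the lower bound on $\Psi$ from Step 0. Using also (7.16), we get

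$$\Psi=\frac{\kappa+o(1)}k,\qquad\sum_i\Big[\Big(q_i-\frac1k\Big)^2+q_iX_i+X_i^2\Big]=o(1/k).\tag{7.17}$$

Let $\bar u_i=u_i-m/M$ and

$$\hat\Sigma=\sum_iq_i\bar u_i\bar u_i^t=\Sigma_\mu-mm^t/M,$$

with eigenvalues $s_1\ge s_2\ge\cdots$. Then $\|\hat\Sigma-\Sigma_\mu\|_F=o(k^{-1/2})$. The first two terms of (7.2) are $O(\delta^2)$. So it remains to prove

$$\|\hat\Sigma-\Sigma\|_F^2\le\Delta_k+o(1/k).\tag{7.18}$$

Put $\tilde P=P+(2\kappa/k)I$. Fix $\varepsilon\in(0,1/4)$. In the remaining steps, $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$, but $C$ does not.

**Step 3: a first-order condition for $\hat\Sigma$.** Let $A$ be symmetric, with $\|A\hat\Sigma^{1/2}\|_F=O(1)$ and $\|\hat\Sigma^{1/2}A\hat\Sigma^{1/2}\|_F=O(k^{-1/2})$. We claim that

$$\langle\tilde P,A\hat\Sigma+\hat\Sigma A\rangle=o(1/k).\tag{7.19}$$

By Hölder's inequality, $\|\int\varphi'(\langle u_i,a\rangle)a\,d\nu\|\le\tau$. So (7.9), (7.1) and (7.16) give

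$$\tilde Pu_i=-z-\sum_{j\ne i}q_j\varphi'(t_{ij})u_j+v_i,\qquad\|v_i\|\le2\kappa|q_i-1/k|+2X_i+o(1/k).$$

By (7.16) and (7.17), $\sum_iq_i\|v_i\|^2=o(k^{-2})$.

Take the inner product with $q_iA\bar u_i$ and sum over $i$. The left side becomes half of the left side of (7.19). The term $z$ drops out because $\sum_iq_i\bar u_i=0$. The terms $v_i$ contribute $o(1/k)$, because $\sum_iq_i\|A\bar u_i\|^2=O(1)$.

In the remaining sum write $u_j=\bar u_j+m/M$. By Cauchy–Schwarz, the part with $\bar u_j$ has absolute value at most

$$\Big(\sum_{i\ne j}q_iq_jt_{ij}^6\Big)^{1/2}\|\hat\Sigma^{1/2}A\hat\Sigma^{1/2}\|_F=o(1/k).$$

Since $\sum_{j\ne i}q_j|t_{ij}|^3\le C\sqrt{\delta X_i}$, the part with $m/M$ has absolute value at most

$$C\delta\sum_iq_i\|A\bar u_i\|\sqrt{X_i}=O(\delta)\Big(\sum_iq_iX_i\Big)^{1/2}=o(1/k).$$

This proves (7.19).

**Step 4: a second-order condition for $\hat\Sigma$.** Let $h=\lceil(1-\varepsilon)k\rceil$ and $s=s_h$. For large $k$, $s\le M/h\le2/k$. We claim that

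$$\tilde P\succeq-\big(s+o(1/k)\big)I.\tag{7.20}$$

Fix a unit vector $e$, with $\beta_i$ as in Step 1. The $k\times k$ matrix with entries $\sqrt{q_iq_j}\langle\bar u_i,\bar u_j\rangle$ has eigenvalues $s_1,\dots,s_k$. Let $V$ be the space of $f\in\mathbb R^k$ that are orthogonal to its top $h-1$ eigenvectors and satisfy

$$\sum_i\sqrt{q_i}f_i=0,\qquad\sum_i\sqrt{q_i}\beta_if_i=0,\qquad f_i=0\ \text{ whenever }q_i<\frac1{2k}.$$

By (7.17), the last condition concerns $o(k)$ indices. So $\dim V\ge\varepsilon k/2$ for large $k$.

Let $f$ be a uniform unit vector in $V$, and let $\Lambda=\mathbb E[ff^t]$. This is the projection onto $V$ divided by $\dim V$. Hence

$$\mathrm{Tr}\,\Lambda=1,\qquad\|\Lambda\|_F=O(k^{-1/2}),\qquad\Lambda_{ii}\le4q_i/\varepsilon .$$

By (7.17), also $\sum_i\Lambda_{ii}q_i=1/k+o(1/k)$.

Apply (7.10) to $\xi_i=\sqrt{q_i}f_i\,e$ and take expectations. The middle term is zero. By (7.14)–(7.17), the first term is

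$$\sum_i\Lambda_{ii}\,e^tH_ie\le e^tPe-\frac{2\chi(1)}k+o(1/k).$$

By (7.7), the last term is

$$\sum_{i,j}\Lambda_{ij}\sqrt{q_iq_j}\,\big[t_{ij}+2\beta_i\beta_j-t_{ij}(\beta_i^2+\beta_j^2)+e^t\Theta_{ij}e\big].$$

We bound its parts in turn.

- The part $t_{ij}$ equals $\mathbb E\|\sum_i\sqrt{q_i}f_i\bar u_i\|^2\le s$.
- The part $2\beta_i\beta_j$ vanishes.
- The third part is $o(1/k)$ by Cauchy–Schwarz against $\Lambda$, since $\sum_{i,j}q_iq_jt_{ij}^2\beta_i^4\le C\delta^2$.
- The terms $\Theta_{ij}$ with $i\ne j$ give $o(1/k)$ in the same way, since $\sum_{i\ne j}q_iq_jt_{ij}^4=o(1/k)$.
- The terms $\Theta_{ii}$ give $\varphi'(1)/k+o(1/k)$.

As $\varphi'(1)-2\chi(1)=2\kappa$, this proves (7.20).

**Step 5: comparison with the optimum.** Let $B$ attain the minimum in (7.13). Then $\|B-\hat\Sigma\|_F=O(k^{-1/2})$. Let $Q$ be the spectral projection of $\hat\Sigma$ onto eigenvalues at most $\varepsilon/k$, and put

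$$D=B-QBQ-\hat\Sigma=(B-\hat\Sigma)-Q(B-\hat\Sigma)Q-Q\hat\Sigma .$$

Since $\mathrm{rank}\,\hat\Sigma\le k$, we have $\|Q\hat\Sigma\|_F\le\varepsilon/\sqrt k$. So $\|D\|_F=O(k^{-1/2})$.

In an eigenbasis of $\hat\Sigma$, set $A_{ab}=D_{ab}/(s_a+s_b)$, with $A_{ab}=0$ if $s_a=s_b=0$. On the block of $Q$ we have $D_{ab}=-s_a\mathbf 1\{a=b\}$. Outside this block, $s_a+s_b>\varepsilon/k$. Hence $A\hat\Sigma+\hat\Sigma A=D$, and

$$\|A\hat\Sigma^{1/2}\|_F^2\le\frac k\varepsilon\|D\|_F^2+\frac M4,\qquad\|\hat\Sigma^{1/2}A\hat\Sigma^{1/2}\|_F\le\frac12\|D\|_F .$$

By (7.19) and (7.20),

$$\langle\tilde P,B-\hat\Sigma\rangle=\langle\tilde P,QBQ\rangle+o(1/k)\ge-s\,\mathrm{Tr}(QB)-o(1/k).$$

The matrix $\tilde P-(\hat\Sigma-\Sigma)$ equals $mm^t/M$ plus an $O(\delta)$ multiple of $I$. Also $\mathrm{Tr}(B-\hat\Sigma)=O(\delta)$. So the same inequality holds with $\hat\Sigma-\Sigma$ in place of $\tilde P$. With $N=\hat\Sigma+sQ$, we obtain

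$$\begin{aligned}\Delta_k-\|\hat\Sigma-\Sigma\|_F^2&\ge\|B-\hat\Sigma\|_F^2-2s\,\mathrm{Tr}(QB)-o(1/k)\\&=\|\hat\Sigma\|_F^2+\|B-N\|_F^2-\|N\|_F^2-o(1/k)\\&\ge\sum_{a\le k}\big(s_a^2-\lambda_a(N)^2\big)-o(1/k),\end{aligned}$$

where the last step is the Eckart–Young theorem.

Now $\lambda_a(N)\le\max(s_a,s)+\varepsilon/k$, and $s_a<s$ for at most $\varepsilon k$ indices $a\le k$. Therefore

$$\sum_{a\le k}\lambda_a(N)^2\le\sum_{a\le k}s_a^2+\varepsilon ks^2+\frac{2\varepsilon}k(M+ks)+\frac{\varepsilon^2}k\le\sum_{a\le k}s_a^2+\frac{C\varepsilon}k .$$

Since $\varepsilon$ was arbitrary, (7.18) follows. ∎

### 7.4 Proof of Theorem 3

**The construction.** Let $\mathbb K$ be the field with $p=2^j$ elements. Index the $d=p^{12}$ coordinates by the additive group $\Omega=\mathbb K^6\times\mathbb K^6$, whose characters take values $\pm1$.

For a subgroup $G$ of size $\sqrt d$, let $\mathcal B(G)$ be the set of vectors $\pm d^{-1/4}\gamma\,\mathbf 1_{v+G}$, where $v\in\Omega$ and $\gamma$ is a character. This set consists of an orthonormal basis and its negative. If $u\in\mathcal B(G)$ and $a\in\mathcal B(G')$, then $\langle u,a\rangle$ is $0$ or $\pm t$, where $t^2=|G\cap G'|^2/d$. By Parseval's identity, for every even $f$ with $f(0)=0$,

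$$\frac1{2d}\sum_{a\in\mathcal B(G')}f(\langle u,a\rangle)=\frac{f(t)}{d\,t^2}.\tag{7.21}$$

For four distinct scalars $c\in\mathbb K$, let $A_c=\{(v,cv):v\in\mathbb K^6\}$. Let $\nu$ be uniform on the union of the four sets $\mathcal B(A_c)$.

For $T\in\mathbb K^{3\times3}$, let $\ell_T\subset\mathbb K^6$ be the graph of $T$, and let $G_T=\ell_T\times\ell_T$. Let $\mu$ be $M$ times the uniform distribution on the union of the sets $\mathcal B(G_T)$, with $M$ chosen below. This measure has $2dp^9=2d^{7/4}$ atoms. For any $k\ge2d^{7/4}$, splitting atoms gives a $W$ with $k$ nonzero neurons and measure $\mu$.

By symmetry, $z=0$, $\Sigma=I/d$ and $\Sigma_\mu=MI/d$. The nonzero squared inner products are

- $1/d$ between different teacher bases;
- $t_0^2=d^{-1/2}$ between $\mathcal B(G_T)$ and $\mathcal B(A_c)$;
- $|\ker(T-T')|^4/d$ between $\mathcal B(G_T)$ and $\mathcal B(G_{T'})$.

There are $O(p^{i(3-i)})$ subspaces of dimension $i$ in $\mathbb K^3$, and a uniform $T$ vanishes on a given one with probability $p^{-3i}$. Hence $\mathbb E|\ker T|^4\le C\sum_{i=0}^3p^{4i-i^2}\le Cd^{1/3}$. For every atom $u$ of $\mu$, (7.21) now gives

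$$\int\langle u,a\rangle^4\,d\nu=d^{-3/2},\qquad\int\langle u,a\rangle^4\,d\mu\le CMd^{-5/3}.\tag{7.22}$$

**Stationarity.** By (7.21), $K_\nu(u)$ and $K_\mu(u)/M$ do not depend on the atom $u$ of $\mu$. Both equal $1+\frac1{2d}+O(d^{-3/2})$. So we can choose $M=1+O(d^{-3/2})$ to make $g$ vanish at all atoms of $\mu$.

On each set $\mathcal B(G')$, $\arcsin\langle u,a\rangle$ is a fixed multiple of $\langle u,a\rangle$. Also $\sum_a\langle u,a\rangle a=2u$ and $\sum_aa=0$. By (7.4), $\nabla g(u)$ is parallel to $u$. It is therefore zero, by Euler's identity.

**Stability.** The matrix $P$ is a multiple of $I$, so $g(u)=0$ gives $P=-2\varphi_\rho(u)I$. Hence $P-\eta(u)I$ is $-\int t\varphi'(t)\,d\rho$ times the identity. Since $t^4/6\le t\varphi'(t)\le t^4$, (7.6) and (7.22) give

$$\nabla^2g(u)\succeq\Big(\frac16-o(1)\Big)d^{-3/2}\,\Pi-\frac{\varphi''(t_0)}{4d}\sum_c\big(E_c-uu^t\big).\tag{7.23}$$

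Here $E_c$ is the projection onto the span of those $a\in\mathcal B(A_c)$ that are not orthogonal to $u$. This span contains $u$.

We claim that the four projections $E_c-uu^t$ are mutually orthogonal. Translations, multiplication by characters and negation preserve every $\mathcal B(G')$. So we may take $u=d^{-1/4}\mathbf 1_G$ with $G=G_T$.

A vector in the range of $E_c$ is invariant under translation by $G\cap A_c$. It is supported on

$$G+A_c=\{(v,v'):v'-cv\in\ell_T\}.$$

For $c\ne c'$ these supports intersect exactly in $G$, and $G=(G\cap A_c)\oplus(G\cap A_{c'})$. So vectors $f,f'$ in the two ranges are independent as functions of a uniform point of $G$. This gives $\langle f,f'\rangle=\langle f,u\rangle\langle f',u\rangle$, which proves the claim.

The sum in (7.23) is therefore at most $\Pi$. As $\varphi''(t_0)=(\frac12+o(1))d^{-1/2}$,

$$\nabla^2g(u)\succeq\Big(\frac16-\frac18-o(1)\Big)d^{-3/2}\,\Pi .$$

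By homogeneity, $g\ge0$ on an open cone around each atom of $\mu$. If $W'$ is close to $W$ and has measure $\mu'$, then

$$F(W')-F(W)=2\int g\,d\mu'+\|\mu'-\mu\|_K^2\ge0 .$$

So $W$ is a local minimum.

**The loss.** By (7.2), (7.21) and (7.22),

$$F=\|\nu\|_\varphi^2+O(d^{-3/2})=\frac{\kappa}{4d}+O(d^{-3/2}).$$

The global minimum is zero because $k\ge8d$.

It remains to compute $\tau$. Taking $u$ to be a teacher direction gives $\tau\ge1/(4d)$. For each teacher basis, consider the traceless matrices that are diagonal in that basis. These four spaces are mutually orthogonal, since all cross inner products have square $1/d$. For a unit vector $e$, the projection of $ee^t$ onto one of them has squared norm $\sum_a\langle e,a\rangle^4-1/d$, where $a$ runs over the basis. Bessel's inequality gives $\tau\le(1+4/d)/(4d)$. ∎

### 7.5 Proof of Theorem 4

Let $\theta=\sqrt{\log(rd)/d}$. The main term of the bound is at most $C\sigma$, so we may assume $\theta\le1$.

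For $p\in\{2,4\}$, consider the function $u\mapsto(\int\langle u,a\rangle^p\,d\nu)^{1/p}$ on the unit sphere. For $p=2$ it is $\sigma^{1/2}$-Lipschitz with mean at most $d^{-1/2}$. For $p=4$ it is $\tau^{1/4}$-Lipschitz with mean at most $(3/d^2)^{1/4}$.

Apply Lévy's concentration inequality and a union bound over the lines, and use $\sigma\ge\max(\tau,1/d)$. With probability at least $1-1/d$, every unit vector $u$ on the lines satisfies

$$u^tAu\le C\sigma\theta,\qquad\varphi_\nu(u)\le C\sigma\theta,\qquad\text{where }A=\Sigma-I/d .$$

If $M>2$, then $F\ge1$ and the bound holds. Otherwise, since $\langle\Sigma,A\rangle=\|A\|_F^2$,

$$\|\Sigma_\mu-\Sigma\|_F^2\ge\|A\|_F^2-2\langle\Sigma_\mu,A\rangle\ge\|A\|_F^2-C\sigma\theta,$$

$$\|\rho\|_\varphi^2\ge\|\nu\|_\varphi^2-2\langle\mu,\nu\rangle_\varphi\ge\kappa\sum_j\|w_j^*\|^2-C\sigma\theta .$$

Substituting in (7.2) completes the proof. ∎

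### 7.6 Proof of Corollary 2

Let $Z$ be the $k^*\times d_0$ standard Gaussian matrix whose rows $Z_j$ define the teacher. All statements below hold with high probability.

We have $\sum_j\|Z_j\|=(1+o(1))k^*\sqrt{d_0}$. By Markov's inequality, the rows with $\|Z_j\|<(1-d_0^{-1/4})\sqrt{d_0}$ carry $\nu$-mass $o(d_0^{-2})$. For $p\in\{2,4\}$, the Chevet–Gordon inequality [25] gives

$$\mathbb E\max_{\|u\|=1}\|Zu\|_p\le\sqrt{d_0}+(3k^*)^{1/p}.$$

This maximum is a 1-Lipschitz function of $Z$, so it concentrates. Hence

$$\max_{\|u\|=1}\int\langle u,a\rangle^p\,d\nu\le(1+o(1))\frac{\big(\sqrt{d_0}+(3k^*)^{1/p}\big)^p}{k^*d_0^{p/2}}+o(d_0^{-2}).$$

This proves the bounds in Example 1. It also gives $\tau\le(1+o(1))/k^*$ when $k^*=o(d_0^2)$.

(a) Here $\sigma=O(1/k^*)$, so Theorem 1 gives the upper bound. The teacher's directions are independent of its norms. Their squared inner products are pairwise independent, with mean $1/d$ and variance $O(d^{-2})$. By Chebyshev's inequality,

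$$\|\Sigma-I/d\|_F^2=(1+o(1))\sum_j\|w_j^*\|^2 .$$

Since $\sum_j\|w_j^*\|^2\ge1/k^*$, Theorem 4 gives the lower bound.

(b) Here $\sigma=O(1/d_0)$, $\tau=o(1/d_0)$, $\|m^*\|^2=O(1/k^*)$ and $\|\Sigma\|_F^2\ge1/d_0$. Thus

$$\mathrm{Var}\,y=\frac{\|\nu\|_K^2-1}{2\pi}=(1+o(1))\frac{\|\Sigma\|_F^2}{4\pi}.$$

Theorem 1 gives $L_{\rm loc}=o(1/d_0)$. Theorem 4 gives $L_{\rm PNN}\ge\|\Sigma\|_F^2/(4\pi)-o(1/d_0)$. ∎

## References

[1] A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, Y. LeCun. The loss surfaces of multilayer networks. AISTATS, 2015.

[2] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018. arXiv:1712.08968.

[3] J. P. Zimmermann, M. Grillo, A. Balakin, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

[4] S. Feizi, H. Javadi, J. Zhang, D. Tse. Porcupine neural networks: (almost) all local optima are global. arXiv:1710.02196, 2017.

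[5] Y. Arjevani, M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. arXiv:2107.10370, 2021.

[6] Y. Arjevani, M. Field. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088, 2022.

[7] J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

[8] I. Safran, G. Yehudai, O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021. arXiv:2006.01005.

[9] B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

[10] M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

[11] O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018.

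[12] M. Soltanolkotabi, A. Javanmard, J. D. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. arXiv:1707.04926, 2017.

[13] S. S. Du, J. D. Lee. On the power of over-parametrization in neural networks with quadratic activation. ICML, 2018.

[14] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Limitations of lazy training of two-layers neural networks. NeurIPS, 2019.

[15] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[16] Y. Li, T. Ma, H. R. Zhang. Learning over-parametrized two-layer ReLU neural networks beyond NTK. COLT, 2020.

[17] L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

[18] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

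[19] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.

[20] Y. Cho, L. K. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[21] R. Ge, J. D. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.

[22] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.

[23] S. Burer, R. D. C. Monteiro. Local minima and convergence in low-rank semidefinite programming. Mathematical Programming, 2005.

[24] D. L. Donoho, P. B. Stark. Uncertainty principles and signal recovery. SIAM Journal on Applied Mathematics, 1989.

[25] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics, 1985.
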